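# Asymptotic Joint Law of All the Entries of Spectral Clustering Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the dominant eigenvectors of the modularity matrix of a dense Stochastic Block Model (SBM) with $n$ nodes and a fixed number of communities of linear size. The signal eigenvalues under study are bounded and lie strictly above the spectral threshold. Kadavankandy and Couillet stated that finitely many eigenvector entries are asymptotically independent Gaussians. We determine the joint law of all the entries. Once discreteness is removed by adding noise of size $\exp(-2n^{1/10})$ to the matrix, the likelihood ratio with respect to a matching Gaussian model is asymptotically the exponential of an explicit cubic statistic. For distinct signal eigenvalues, it follows that any $o(n)$ prescribed entries can be coupled with independent Gaussians up to an error $\exp(-n^{1/10})$, and that the range $o(n)$ is sharp. For two communities we obtain a central limit theorem for the number of misclassified nodes.

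**Index Terms**—spectral clustering, stochastic block model, contiguity, local limit theorem.

## I. INTRODUCTION

Spectral clustering embeds the nodes of a graph by means of a few eigenvectors and then groups the embedded points. Its output depends on all $n$ points, so a description of its performance beyond first order calls for their joint law. We consider the modularity matrix [1] of a dense SBM in the regime where a positive fraction of the nodes is misclassified. This matrix behaves like a spiked Wigner matrix, whose isolated eigenvalues are well understood [2], [3].

Entrywise central limit theorems (CLT) for diverging signal eigenvalues appear in [4]. For bounded and distinct signal eigenvalues, Kadavankandy and Couillet [5, Theorem 1] stated that a fixed number of entries are asymptotically independent and Gaussian. Lebeau, Chatelain and Couillet [6] proved such a statement for Gram matrices with rotationally invariant noise. The closest result for non-Gaussian noise is due to Chen and Kunisky [7]. For rank-one spikes, they prove universality of smooth statistics of individual entries of the eigenprojector, and compute expected entrywise losses with error at best $n^{-1/2+\varepsilon}$. Without a spike, Benigni and Lopatto [8] reach $n^{1/4-\varepsilon}$ entries of one eigenvector, for smooth entry distributions. For Haar matrices the sharp range is $o(n)$ [9].

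This article makes three contributions for the dense SBM above the spectral threshold.

1. We compute the asymptotic likelihood ratio of the entire dominant eigenvectors and their eigenvalues with respect to a Gaussian model, after a stretched-exponentially small smoothing. Signal eigenvalues may be repeated.
2. For distinct signal eigenvalues, we extend [5, Theorem 1] from finitely many entries to $o(n)$ entries, with error $\exp(-n^{1/10})$. We show that no such extension holds for a positive fraction of the entries.
3. For two communities, we refine the limiting error rate of [5, Theorem 3] to a CLT with explicit mean and variance.

The proof writes the density of the eigenvectors, in the manner of the Kac–Rice formula, as a local probability times a conditional determinant. The local probability is treated by Fourier inversion and exponential tilting, as in the enumeration of graphs by degree sequence [10], [11]. Large frequencies are controlled by a non-resonance condition in the spirit of [12] and a stability argument of Hyers type [13]. Our cycle expansion of the unconditioned determinant is a variant of those in [14], [15].

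## II. EIGENVECTOR ANALYSIS FOR SBM GRAPHS

### A. Graph Model

The nodes form $K$ communities $V_1,\dots,V_K$, and $a(i)$ is the community of node $i$. The fractions $c_a=|V_a|/n$ converge to positive limits. The adjacency matrix $A$ has zero diagonal and independent Bernoulli entries above it, with means
$$p_{ij}=q\big(1+M_{a(i)a(j)}/\sqrt n\big).$$
Here $K$, $q\in(0,1)$ and the symmetric matrix $M$ are fixed. Put
$$\sigma^2=q(1-q),\qquad \kappa=(1-2q)/\sigma,\qquad e=\mathbf 1/\sqrt n,\qquad \Pi=I-ee^T .$$
For a symmetric matrix $H$ let $H_{ee}=e^THe$ and
$$B(H)=H-Hee^TH/H_{ee},$$
viewed as an operator on $e^\perp$. Thus $B(A)$ is the modularity matrix.

Let $R_{ab}=qM_{ab}/\sigma$, and let $\mathbf R$ be the $n\times n$ matrix with entries $R_{a(i)a(j)}/n$. Call a vector *flat* if it is constant on each community. On the flat vectors orthogonal to $e$, the matrix $\Pi\mathbf R\Pi$ has eigenvalues $\theta_1\ge\dots\ge\theta_{K-1}$ and orthogonal eigenvectors $u_k$, normalized by $|u_k|^2=n$. Throughout, we fix $J\le K-1$ such that
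$$\lim\theta_J>1,\qquad\text{and}\qquad \lim\theta_J>\lim\theta_{J+1}\ \text{ if }J<K-1. \tag{1}$$
The value $1$ is the spectral threshold; the condition in [5] corresponds to $\theta_k>2$. For $k\le J$ set
$$\beta_k=\sqrt{1-\theta_k^{-2}},\qquad \rho_k=\theta_k+\theta_k^{-1},\qquad \Theta=\operatorname{diag}(\theta_k)_{k\le J},\qquad \mu^0_a=(\beta_ku_k(a))_{k\le J}.$$

A graph takes finitely many values, so a comparison in total variation requires some smoothing. Let $G,G'$ be independent GOE matrices with off-diagonal variance $1/n$, independent of $A$. With $\eta=\exp(-2n^{1/10})$ and $\sigma_{ij}^2=p_{ij}(1-p_{ij})/\sigma^2$, we compare
$$H=\frac{A}{\sigma\sqrt n}+\eta G\qquad\text{and}\qquad H'=\frac{\mathbb EA}{\sigma\sqrt n}+(\sigma_{ij}G'_{ij})_{i,j}+\eta G .$$
We call $H'$ the Gaussian model. By the Davis–Kahan theorem, the term $\eta G$ moves the dominant eigenspace by only $O_P(\eta)$.

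### B. Asymptotic Joint Distribution

In either model, let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_J)$ contain the $J$ largest eigenvalues of $B$. Let $X\in\mathbb R^{n\times J}$ contain the corresponding eigenvectors, with norm $\sqrt n$ and independent uniform signs. Its rows $x_i$ are the embedded nodes. Define the centroids and residuals
$$\mu_a=\frac1{|V_a|}\sum_{i\in V_a}x_i,\qquad g_i=\Theta(x_i-\mu_{a(i)}),$$
and put
$$T=\frac{\kappa}{6\sqrt n}\sum_{i=1}^n\sum_{b=1}^Kc_b\Big[(g_i\cdot\mu_b)^3-3|\mu_b|^2\,g_i\cdot\mu_b\Big],\qquad s^2=\lim\frac{\kappa^2}{6}\sum_{a,b}c_ac_b(\mu^0_a\cdot\mu^0_b)^3 .$$
Let $P_n$ and $P_n'$ be the laws of $(\Lambda,X)$ for $H$ and $H'$, and let $\Phi$ be the standard normal distribution function.

*Theorem 1:* Assume (1). Under $P'_n$ we have $T\Rightarrow\mathcal N(0,s^2)$ and
$$\frac{dP_n}{dP'_n}=\exp\big(T-s^2/2\big)+o_P(1).$$
In particular, $P_n$ and $P_n'$ are mutually contiguous, and $d_{TV}(P_n,P'_n)\to2\Phi(s/2)-1$.

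Thus every property that the Gaussian eigenvectors have with high probability also holds under $P_n$. The two laws are asymptotically indistinguishable exactly when $s=0$. For $K=2$,
$$s=|\kappa|\beta_1^3|c_1-c_2|/\sqrt{6c_1c_2}$$
in the limit, so this happens exactly when $q=1/2$ or the communities are asymptotically balanced.

The next statement concerns the graph itself, without smoothing.

*Corollary 1:* Assume (1), and that $\theta_1,\dots,\theta_J$ have distinct limits. Let $v_k$ be the dominant unit eigenvectors of $B(A)$, with $v_k\cdot u_k\ge0$. Let $S=S_n$ be a deterministic set of nodes.

(i) If $|S|=o(n)$, there is a coupling with i.i.d. standard normal variables $\gamma_{ik}$ such that, with probability tending to one,
$$\max_{i\in S,\,k\le J}\Big|\sqrt n\,v_k(i)-\beta_ku_k(i)-\gamma_{ik}/\theta_k\Big|\le\exp(-n^{1/10}).$$

(ii) If $|S|/n\not\to0$, no coupling makes this maximum $o_P(n^{-1/2})$.

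In particular, the product formula of [5, Theorem 1] holds for all $|S|=o(n)$, with an additive error that vanishes uniformly in the thresholds.

## III. PRACTICAL APPLICATION: THE CLASSIFICATION ERROR

Let $K=2$ and drop the index $k$. Then $\theta=qc_1c_2(M_{11}+M_{22}-2M_{12})/\sigma$, and $u$ takes the values $u(1)=\sqrt{c_2/c_1}$ and $u(2)=-\sqrt{c_1/c_2}$. Fix $t\in\mathbb R$ and assign node $i$ to community 1 when $\sqrt n\,v(i)>t$. Let $N_{\rm err}$ be the number of misclassified nodes.

Write $\langle f\rangle=\sum_ac_af_a$, and define
$$y_a=\theta(t-\beta u(a)),\qquad p_e=c_1\Phi(y_1)+c_2(1-\Phi(y_2)),\qquad w_1=c_1\Phi'(y_1),\qquad w_2=-c_2\Phi'(y_2).$$
With $r_a=\sum_bc_bR_{ab}-\sum_{a',b}c_{a'}c_bR_{a'b}$, put
$$b_a=\kappa\sum_{a'}c_{a'}R_{aa'}\big(\beta^2u(a')^2+\theta^{-2}\big)+\frac{2\kappa}{\theta^2}\big(r_a-\langle ru^2\rangle\big)+\frac{2\sigma}{q\theta}\langle ru\rangle^2. \tag{2}$$

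*Theorem 2:* If $K=2$ and $\lim\theta>1$, then $(N_{\rm err}-np_e)/\sqrt n\Rightarrow\mathcal N(\mathfrak m,\mathfrak v)$, where $\mathfrak m$ and $\mathfrak v$ are the limits of
$$-\sum_aw_a\Big[\frac{y_ab_a}2-\frac{u(a)\langle b\rangle}{2\theta\beta}+\frac{\kappa\beta^3\langle u^3\rangle}{6}(y_a^2-1)\Big]$$
and
$$\sum_ac_a\big[\Phi(y_a)(1-\Phi(y_a))-\Phi'(y_a)^2\big]-\frac12\Big(\sum_aw_ay_a\Big)^2+\frac{\theta^2+1}{2(\theta^2-1)}\Big(\sum_aw_a\Big(y_a-\frac{u(a)}{\theta\beta}\Big)\Big)^2 .$$

For equal communities and $t=0$ the variance reduces to
$$\mathfrak v=p_e(1-p_e)+\Phi'\big(\sqrt{\theta^2-1}\big)^2\,\frac{(\theta^2+1)(2\theta^2-1)}{2(\theta^2-1)^2}.$$
Independent entries would give only the first term. Error bars computed from the finite-dimensional CLT are therefore too narrow in this case, by a factor that diverges as $\theta\downarrow1$.

## IV. PROOFS

### A. Notation and Standard Facts

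The letters $c,C$ denote positive constants, and $\tilde O$ hides powers of $\log n$. In both models
$$H=d_0ee^T+\mathbf R+D+W,\qquad d_0=q\sqrt n/\sigma,\qquad D=-\operatorname{diag}(p_{ii})/(\sigma\sqrt n),$$
where $W$ is centered. We set $\xi=\sqrt nW$, and use primes only when the models must be distinguished.

Symmetric matrices carry the bilinear form $\langle\xi,h\rangle=\frac12\operatorname{Tr}\xi h$ and, when real, the norm $|h|=\langle h,h\rangle^{1/2}$. Other arrays carry the Euclidean norm. Let $m(\lambda)$ solve $m+1/m=\lambda$ with $|m|<1$. Put $t_l=\sum_{k\le J}\theta_k^{-l}$, and let $\kappa_4=\sigma^{-2}-6$ be the fourth cumulant of a standardized Bernoulli($q$) variable.

We use the following known facts.

**(F1)** In probability, $\|W\|\to2$ and $f^T(\lambda-W)^{-1}f'-m(\lambda)f\cdot f'\to0$ for deterministic unit vectors $f,f'$, locally uniformly off $[-2,2]$ [16]. This applies because our $W$ is within $o_P(1)$ in norm of a Wigner matrix. Suppose instead that $W$ is Gaussian with fixed block variances $s_{ab}/n$, the $s_{ab}$ being close to 1, and that the numbers $\lambda_a$ are close to some $\rho>2$. Then the compression of $(\operatorname{diag}(\lambda_{a(i)})-W)^{-1}$ to flat vectors converges to $\operatorname{diag}(m_a)$, where $m_a^{-1}=\lambda_a-\sum_bc_bs_{ab}m_b$ [17].

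**(F2)** A convex 1-Lipschitz function of independent uniformly bounded variables and independent standard Gaussians is subgaussian about its mean, with a dimension-free constant. Consequently $\operatorname{Tr}f(D+W)$ is subgaussian about its mean, uniformly in $n$, for $f\in C^2_c(\mathbb R)$ [18], [19].

**(F3)** A $p\times J$ corner of an $n\times n$ Haar orthogonal matrix, multiplied by $\sqrt n$, is within $o(1)$ in total variation of a standard Gaussian matrix if $p=o(n)$ [9].

### B. The Gaussian Model and Typical Configurations

Put $\tau=X^THe/(\sqrt nH_{ee})$ and $\omega=(\Lambda,X,\tau)$. Define
$$\hat X=(X-\mathbf 1\tau^T)(I+\tau\tau^T)^{-1/2},$$
so that $\hat X^T\hat X=nI$. Let $\|y\|_\sigma$ be the distance from $y$ to $2\pi\sigma\mathbb Z$.

Consider triples $\omega$ with $\lambda_1>\dots>\lambda_J$, $X^TX=nI$ and $X^Te=0$. Such a triple is *typical*, written $\omega\in\mathcal T$, if the following hold for a small constant $\delta_0$.

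- **(T1)** The quantities $\lambda_k-\rho_k$, $(\Pi\mathbf R\Pi X)_i-\Theta\mu_{a(i)}$ and $d_0\tau-X^T\mathbf R\mathbf 1/n$ have norm at most $n^{-1/2}\log n$.
- **(T2)** All $|g_i|\le\log n$. In each community, the empirical moments of $g$ of degree at most 4 are within $n^{-1/2}\log n$ of those of $\mathcal N(0,I_J)$.
- **(T3)** For every $f\in\mathbb R^J$ with $|f|\le e^{\sqrt n}$, at most $n/4$ indices $j$ satisfy $\|f\cdot\hat x_j\|_\sigma<\delta_0\min(|f|,1)$.

For typical $\omega$, the columns of the matrix with rows $\mu_{a(i)}$ are asymptotically orthogonal eigenvectors of $\Pi\mathbf R\Pi$, with eigenvalues $\theta_k$ and mean squares $\beta_k^2$. By (1),
$$\mu_a\cdot\mu_b-\mu_a^0\cdot\mu_b^0\to0. \tag{3}$$

Let $\gamma_i$ be i.i.d. $\mathcal N(0,I_J)$. Let $\hat\gamma_i$ be obtained by centering and whitening them with the sample mean and covariance of their community.

*Lemma 1:* In the Gaussian model we may write
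$$x_i=\mu_{a(i)}+\Sigma_{a(i)}^{1/2}\hat\gamma_i, \tag{4}$$
with $(\Lambda,\tau,(\mu_a,\Sigma_a)_a)$ independent of $\gamma$ and $\Sigma_a=\Theta^{-2}+O_P(n^{-1/2})$. Moreover $\mathbb P(\omega\in\mathcal T)\to1$ and $T\Rightarrow\mathcal N(0,s^2)$. With the assumptions and signs of Corollary 1, $\mu_a=\mu_a^0+O_P(n^{-1/2})$.

*Proof:* The law of $H'$ is invariant under rotations within each community that fix its indicator vector. As in [6], this gives (4).

On $e^\perp$ we have $B(H')=\Pi\mathbf R\Pi+G_0+O_P(n^{-1/2})$ in norm, where $G_0=\Pi G'\Pi$. Let $\mathcal G(\lambda)=(\lambda-G_0)^{-1}$. For flat unit vectors $f,f'\perp e$, rotation invariance gives
$$f^T\mathcal G(\lambda)f'=m(\lambda)f\cdot f'+O_P(n^{-1/2}).$$
It also shows that the scalar product of the non-flat parts of $\mathcal G(\lambda)f$ and $\mathcal G(\lambda')f'$, restricted to $V_a$, is $c_a$ times their full scalar product, up to $O_P(n^{-1/2})$. Since $\Pi G'e$ is independent of $G_0$, we also have $f^T\mathcal G(\lambda)\Pi G'e=O_P(n^{-1/2})$. By Cauchy's formula these estimates are locally uniform in $\lambda,\lambda'>2$.

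The eigenvalues of $G_0+\Pi\mathbf R\Pi$ above $\lambda$ are as many as those of $\mathcal G^{1/2}\Pi\mathbf R\Pi\mathcal G^{1/2}$ above 1. Hence $\lambda_k=\rho_k+O_P(n^{-1/2})$.

The $k$th unit eigenvector equals $\mathcal G(\lambda_k)f_k+O_P(n^{-1/2})$, where $f_k$ is its image under $\Pi\mathbf R\Pi$. Its flat part is therefore $f_k/\theta_k+O_P(n^{-1/2})$. Orthonormality and the resolvent identity give $f_k\cdot f_l=(\theta_k^2-1)\delta_{kl}+O_P(n^{-1/2})$. These relations give (T1) and the estimates on $\Sigma_a$ and $\mu_a$.

In each community, $g_i-\gamma_i$ is now an affine function of $\gamma_i$ with coefficients $O_P(n^{-1/2})$, which gives (T2). The gradient of a cubic Hermite polynomial is orthogonal to affine functions. Replacing $g$ by $\gamma$ therefore changes $T$ by $o_P(1)$, and the CLT and (3) give the limit of $T$.

For (T3), on each community we have $f\cdot\hat x_j=f'\cdot\gamma_j+y$ with $|f'|\asymp|f|$. For fixed $(f',y)$, the event $\|f'\cdot\gamma_j+y\|_\sigma<2\delta\min(|f'|,1)$ has probability at most $C\delta$. For small $\delta$, it occurs for a quarter of the community with probability at most $e^{-cn}$. Take a union bound over an $n^{-3}$-net of $\{n^{-1}\le|f'|\le Ce^{\sqrt n},\ |y|\le\pi\sigma\}$, which has size $e^{O(\sqrt n)}$. If $|f'|<1/n$, only one point of $2\pi\sigma\mathbb Z$ is relevant, and rescaling reduces the claim to $|f'|=1/n$. ∎

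### C. A Change of Variables

The relations $B(H)X=X\Lambda$ and $\tau=X^THe/(\sqrt nH_{ee})$ together say that $H$ belongs to the affine space
$$\mathcal A_\omega=\{H:\ H(X-\mathbf 1\tau^T)=X\Lambda\}.$$
Its normal space is
$$L=\{h(\varphi):\varphi\in\mathbb R^{n\times J}\},\qquad h(\varphi)=(\hat X\varphi^T+\varphi\hat X^T)/\sqrt n .$$
Thus $H\in\mathcal A_\omega$ means that the projection of $\xi$ on $L$ takes a prescribed value $h(\alpha)$. Let $p(\omega)$ be the density of this projection at $h(\alpha)$. Let $\mathbb E[\,\cdot\mid\omega]$ refer to the density of $H$ restricted to $\mathcal A_\omega$ and normalized. Let $B_\perp$ be the restriction of $B(H)$ to the orthogonal complement of $e$ and the columns of $X$.

*Lemma 2:* There is a locally finite measure $\varpi$, the same for both models, such that for $F\ge0$
$$\mathbb E\sum_{\omega:\,H\in\mathcal A_\omega}F(\omega,H)=\int p(\omega)\,\mathbb E\Big[F\prod_{k\le J}\big|H_{ee}\det(\lambda_k-B_\perp)\big|\ \Big|\ \omega\Big]\varpi(d\omega).$$

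*Proof:* The map $H\mapsto(H_{ee},\Pi He,B(H))$ has constant Jacobian. By Weyl's integration formula, $dB$ is the product of a measure in $(\Lambda,X)$ and of $\prod_k|\det(\lambda_k-B_\perp)|\,dB_\perp$. Write $\Pi He=w_\perp+H_{ee}X\tau/\sqrt n$ with $X^Tw_\perp=0$. This contributes $|H_{ee}|^Jd\tau\,dw_\perp$.

For fixed $\omega$, compression to $X^\perp$ is an affine coordinate system on $\mathcal A_\omega$. Its blocks are $H_{ee}$, $w_\perp$ and $B_\perp+w_\perp w_\perp^T/H_{ee}$. Hence $dH_{ee}\,dw_\perp\,dB_\perp$ is Lebesgue measure on $\mathcal A_\omega$, up to a factor depending only on $\omega$. ∎

We next identify $\alpha$ for typical $\omega$. On $\mathcal A_\omega$,
$$W(X-\mathbf 1\tau^T)=X\Lambda-\Pi\mathbf R\Pi X+\mathbf 1\big(d_0\tau-X^T\mathbf R\mathbf 1/n\big)^T+\mathbf R\mathbf 1\tau^T-D(X-\mathbf 1\tau^T).$$
By (T1), $\tau=O(n^{-1/2})$ and the rows of $Y=W\hat X$ are $g_i+\Theta^{-1}x_i+\tilde O(n^{-1/2})$. We may take $\alpha=Y-\hat X\hat X^TY/(2n)$, and $\hat X^TY/n=2\Theta^{-1}+\tilde O(n^{-1/2})$ by (T2). Therefore, in each community,
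$$\alpha_i-g_i\ \text{ and }\ \hat x_i-x_i\ \text{ are affine in $g_i$, with coefficients }\tilde O(n^{-1/2}). \tag{5}$$

### D. Cycles and the Determinant

A cycle of length 1 is a node $i$, with weight $W_{ii}$. A cycle of length 2 is a pair $\{i,j\}$, with weight $W_{ij}^2-\mathbb EW_{ij}^2$. A cycle of length $l\ge3$ is an unoriented cycle of the complete graph, with weight twice the product of its entries of $W$. Let $C_l$ be the total weight of the cycles of length $l$.

The limiting variance $\mathsf v_l$ of $C_l$ is $2/l$ in the Gaussian model. For the graph it is the same, except that $\mathsf v_1=0$ and $\mathsf v_2=1+\kappa_4/2$.

For a complex symmetric $\zeta$ with small entries, put $\mathcal K(\zeta)=\log\mathbb Ee^{\langle\xi,\zeta\rangle}$ and $\mathbb E_\zeta f=\mathbb E[fe^{\langle\xi,\zeta\rangle-\mathcal K(\zeta)}]$.

*Lemma 3:* Suppose that $\max|\zeta_{ij}|=\tilde O(n^{-1/2})$ and that each $\mathbb E_\zeta C_l$ has a real limit. Then the mixed $\mathbb E_\zeta$-moments of the $C_l$ converge to those of independent Gaussians with these limiting means and variances $\mathsf v_l$.

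*Proof:* The functional $\mathbb E_\zeta$ factorizes over entries, and it changes each moment of $\xi_{ij}$ by $\tilde O(n^{-1/2})$. Center the weights of lengths 1 and 2 under $\mathbb E_\zeta$, and expand a mixed moment into tuples of cycles.

The union of the long cycles has no more nodes than edges, with equality only for a disjoint union of cycles. Each of its edges contributes $\tilde O(1/n)$. It contributes $O(n^{-3/2})$ if it is covered at least three times or also carries a 2-cycle. Any other pair or loop must be covered $k\ge2$ times. It then contributes $O(n^{-k})$ or $O(n^{-k/2})$, and at most two nodes or one node, respectively.

Up to $\tilde O(n^{-1/2})$, only node-disjoint cycles survive, each covered twice, or once if it is long. Dropping disjointness costs $\tilde O(1/n)$. The result is Wick's formula. ∎

Let $Z(\lambda)=\mathbb E\det(\lambda-D-W)$. It depends only on $D$ and the off-diagonal variances, so it is the same in both models. Define
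$$\Delta=\prod_{k\le J}\frac{|H_{ee}\det(\lambda_k-B_\perp)|}{d_0Z(\lambda_k)},\qquad \Delta_\ell=\exp\Big(-\sum_{l\le\ell}\big(t_lC_l+t_{2l}\mathsf v_l/2\big)\Big).$$

*Lemma 4:* The following hold in probability in both models, as $n\to\infty$ and then $\ell\to\infty$. Locally uniformly in $\lambda>2$,
$$\frac{\det(\lambda-D-W)}{Z(\lambda)}-\exp\Big(-\sum_{l\le \ell}\big(m(\lambda)^lC_l+m(\lambda)^{2l}\mathsf v_l/2\big)\Big)\to0. \tag{6}$$
Moreover $\lambda_k-\rho_k\to0$ for $k\le J$, and $\lambda_{J+1}(B)\le\rho_*+o_P(1)$ for a constant $\rho_*\in[2,\lim\rho_J)$. Finally, $\Delta-c_*\Delta_\ell\to0$ for a constant $c_*>0$ common to both models.

*Proof:* Formula (6) is a version of the Wigner result in [15]. We give a proof for our variance profile. Let $Z_U$ be the expected principal minor on the node set $U$. Grouping permutations by their cycles gives
$$\det(\lambda-D-W)=\sum_\Gamma Z_{[n]\setminus\Gamma}\prod_{\text{cycles of }\Gamma}(-\text{weight}),$$
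where $\Gamma$ ranges over families of node-disjoint cycles. Distinct families have distinct edge sets, so the terms are orthogonal.

The matching recursion [20] reads
$$Z_U=(\lambda-D_{ii})Z_{U\setminus i}-\sum_{j\in U\setminus i}\mathbb EW_{ij}^2\,Z_{U\setminus\{i,j\}}.$$
For complex $|\lambda|\ge2+\delta$, choose $\bar m<1$ with $\bar m+1/\bar m<2+\delta$. Induction gives $|Z_{U\setminus i}/Z_U|\le\bar m$ for large $n$. The recursion contracts differences of these ratios by a factor $\bar m^2+o(1)$. Hence the ratios tend uniformly to $m(\lambda)$ when $|U|=n-O(1)$.

After division by $Z$, the terms of total length $k$ have squared $L^2$ norm at most
$$\bar m^{2k}[z^k]\exp\Big(\sum_lz^l\operatorname{Var}C_l\Big)\le C\bar m^k .$$
For fixed $k$, apply the counting of Lemma 3 with $\zeta=0$. Two cycles of the same family cannot be paired, which is the diagram rule for Wick products. The terms of length $k$ therefore sum, up to $o(1)$ in $L^2$, to
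$$m(\lambda)^k[z^k]\exp\Big(-\sum_l\big(z^lC_l+z^{2l}\mathsf v_l/2\big)\Big).$$
Summing over $k$ and using Cauchy's formula proves (6).

By the Schur complement formula, $\det(\lambda\Pi-H)=-H_{ee}\det(\lambda-B)$. Also $\lambda\Pi-H=(\lambda-D-W)-\mathbf R-(d_0+\lambda)ee^T$. So (F1) gives
$$\frac{H_{ee}\det(\lambda-B)}{d_0\det(\lambda-D-W)}-m(\lambda)\prod_{l<K}\big(1-\theta_lm(\lambda)\big)\to0,$$
locally uniformly off $[-2,2]$. Hurwitz's theorem locates the eigenvalues. After division by $\prod_{k\le J}(\lambda-\lambda_k)$, the limit is analytic, and by (1) it does not vanish at any $\lim\rho_k$ with $k\le J$. Evaluating at the $\lambda_k$ and using (6) proves the last claim. ∎

### E. A Local Limit Theorem

*Proposition 1:* Uniformly in $\omega\in\mathcal T$,
$$\frac{p(\omega)}{p'(\omega)}=\exp\Big(T-\frac{s^2}2+\frac12\sum_{l=1}^2(\mathsf v_l-\mathsf v_l')(t_l^2+t_{2l})+o(1)\Big). \tag{7}$$
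In both models, conditionally on $\omega$ and uniformly on $\mathcal T$, the $C_l$ converge in law to independent $\mathcal N(\mathsf v_l\lim t_l,\mathsf v_l)$ variables, and $\mathbb E[(e^TWe)^2\mid\omega]=\tilde O(1)$.

*Proof:* It suffices to treat a sequence of typical $\omega$ along which all the bounded coefficients below converge. Let $N=\dim L$. Let $F$ be a polynomial in $\xi$ of bounded degree, with coefficients $n^{O(1)}$. Fourier inversion after tilting by $h(\alpha)$ gives
$$p(\omega)\,\mathbb E[F\mid\omega]=(2\pi)^{-N}\int_L\mathbb E\big[Fe^{\langle\xi,\zeta\rangle}\big]e^{-\langle h(\alpha),\zeta\rangle}dh,\qquad\zeta=h(\alpha)+\mathrm ih. \tag{8}$$

The kernel of $\varphi\mapsto h(\varphi)$ is $\{\hat X\Omega:\Omega^T=-\Omega\}$. Call $\varphi$ *reduced* if $\hat X^T\varphi$ is symmetric. In that case
$$|h(\varphi)|^2=|\varphi|^2+\operatorname{Tr}\big((\hat X^T\varphi)^2\big)/n. \tag{9}$$
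Let $\mathcal M$ be the set of $h(\varphi)$ with $\varphi$ reduced and $\max_i|\varphi_i|\le n^{0.45}$. On $\mathcal M$ the entries of $\zeta$ are $o(1)$.

Put $p_0=(2\pi)^{-N/2}e^{-|h(\alpha)|^2/2}$. Section IV-F shows that $L\setminus\mathcal M$ contributes at most $p_0\exp(-cn^{4/5})$ to (8). Thus
$$\frac{p(\omega)}{p_0}\mathbb E[F\mid\omega]=\mathbb E_h\big[\mathbb 1_{\mathcal M}\,e^{\mathcal K(\zeta)-\langle\zeta,\zeta\rangle/2}\,\mathbb E_\zeta F\big]+O(e^{-cn^{4/5}}), \tag{10}$$
where $h$ is standard Gaussian on $L$.

By (9), we can realize $h$ as $h(\varphi)$ with $\varphi=\vartheta-\hat X\Gamma$ reduced. Here $\vartheta$ has i.i.d. standard Gaussian entries, and $\Gamma$ is a fixed linear function of $\hat X^T\vartheta/n$. With $z_i=\alpha_i+\mathrm i\varphi_i$,
$$\zeta_{ij}=(\hat x_i\cdot z_j+z_i\cdot\hat x_j)/\sqrt n,$$
where dot products are bilinear.

*Step 1: moments.* Let $g,\vartheta$ be independent $\mathcal N(0,I_J)$ vectors, and put $(x,z)=(\mu_a+\Theta^{-1}g,\ g+\mathrm i\vartheta)$. By (T2), (5) and Hoeffding's inequality, the following holds outside a set of $h$ of superpolynomially small probability. All $z_i$ are $\tilde O(1)$, and on $V_a$ the empirical moments of $(\hat x_i,z_i)$ of degree at most 4 are within $\tilde O(n^{-1/2})$ of those of $(x,z)$. Call such $h$ *regular*.

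Let $(x',z')$ be an independent copy for community $b$. Given $(x,z)$, the variable $\psi=x\cdot z'+z\cdot x'$ is complex Gaussian with mean $z\cdot\mu_b$, and
$$\mathbb E\big[(\psi-z\cdot\mu_b)^2\mid x,z\big]=z\cdot\Theta^{-2}\bar z+2z\cdot\Theta^{-2}z+2z\cdot\Theta^{-1}\mu_a .$$
A monomial in $(z,\bar z)$ has mean zero unless its two degrees agree. Hence
$$\mathbb E\psi^2=2t_2,\qquad\mathbb E\psi^3=0,\qquad\mathbb E\psi^4=12(t_2^2+t_4),\qquad\mathbb E(x\cdot z)^2=t_1^2+t_2. \tag{11}$$
Since $\sum_bc_b\mu_b=0$, we also have
$$\frac\kappa6\sum_bc_b\,\mathbb E[\psi^3\mid x,z]=\frac\kappa6\sum_bc_b(z\cdot\mu_b)^3=:Q(z). \tag{12}$$

*Step 2: the exponent.* In the Gaussian model, the exponent in (10) is
$$E_2=\tfrac14\sum_{i,j}(\sigma_{ij}^2+\eta^2-1)\zeta_{ij}^2 .$$
For the graph it is $E_2+E_3+E_4$, where
$$E_3=\sum_{i<j}\frac{\kappa_{ij}}6\zeta_{ij}^3,\qquad E_4=\sum_{i<j}\frac{\kappa_4+o(1)}{24}\zeta_{ij}^4-\frac14\sum_i\sigma_{ii}^2\zeta_{ii}^2 .$$
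The third cumulants $\kappa_{ij}=\kappa+O(n^{-1/2})$ are constant on blocks. For regular $h$, (11) gives
$$E_4=\frac{\kappa_4}4(t_2^2+t_4)-(t_1^2+t_2)+o(1)=\frac12\sum_{l=1}^2(\mathsf v_l-\mathsf v_l')(t_l^2+t_{2l})+o(1).$$

Up to $o(1)$, $E_3$ is $\sqrt n$ times a quadratic form in the empirical moments. Expand it about the moments of $(x,z)$. By (11) the constant term vanishes, and by (12)
$$E_3=n^{-1/2}\sum_iQ(z_i)+o(1)=n^{-1/2}\sum_iQ(g_i+\mathrm i\vartheta_i)+o_P(1).$$
The second equality uses (5) and the orthogonality of $\nabla Q(g+\mathrm i\vartheta)$ to affine functions of $g$. The last sum has $\vartheta$-expectation exactly $T$.

Let $U$ collect the sums over each community of $\vartheta_i$, $g_i\vartheta_i^T$ and $\vartheta_i\vartheta_i^T-I$, divided by $\sqrt n$. By (5), $E_2=\sqrt n\,\Psi(U/\sqrt n)$ for a polynomial $\Psi$ of bounded degree with bounded coefficients. So $E_2-\sqrt n\Psi(0)$ is a linear function of $U$, up to $o_P(1)$.

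By Lyapunov's CLT and (T2), $(U,E_3-T)$ is asymptotically jointly Gaussian. Both $Q(g+\mathrm i\vartheta)$ and $\mathbb E_\vartheta Q(g+\mathrm i\vartheta)$ lie in the third Hermite chaos. Hence the limits of $U$ and $E_3-T$ are independent. The square of the second limit has mean
$$\mathbb EQ^2-\mathbb E(\mathbb E_\vartheta Q)^2=0-s^2,$$
by (3). Its exponential therefore has mean $e^{-s^2/2}$.

*Step 3: uniform integrability.* The real parts of $E_2-\sqrt n\Psi(0)$ and $E_3-T$ are quadratic polynomials in $\vartheta$, with Hessians of norm $\tilde O(n^{-1/2})$. They are tight, so by hypercontractivity their means and variances are bounded. Diagonalizing shows that each fixed exponential moment is bounded.

On $\mathcal M$,
$$|E_4|\le C+\frac Cn\sum_i|\varphi_i|^4\le C+\frac Cn\sum_i\min\big(|\vartheta_i|^4,n^{0.9}|\vartheta_i|^2\big)+Cn^{-0.1}|\hat X\Gamma|^2 .$$
Each of the $n$ independent terms has exponential moments $1+O(1/n)$. Also $|\hat X\Gamma|^2$ is at most a constant times a $\chi^2_{J^2}$ variable. So $\mathbb 1_{\mathcal M}|E_4|$ has bounded exponential moments too.

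We may thus pass to the limit in (10) with $F=1$, after dividing by $e^{\sqrt n\Psi(0)}$, and also by $e^T$ for the graph. These factors are $e^{O(\sqrt n)}$, so the error term remains negligible. The contribution of $E_2$ is the mean of the exponential of a complex Gaussian. It is nonzero and common to both models. This proves (7).

*Step 4: conditional moments.* On $\mathcal M$ we have $|\mathbb E_\zeta F|\le n^C$, so by Step 3 irregular $h$ are negligible. For regular $h$ and $i\ne j$,
$$\mathbb E_\zeta W_{ij}=\zeta_{ij}/\sqrt n+\tilde O(n^{-3/2}).$$
The empirical means of $\hat x\hat x^T$, $\hat xz^T$ and $zz^T$ approach $I$, $\Theta^{-1}$ and $0$. Hence $\operatorname{Tr}(\zeta/\sqrt n)^l=2t_l+o(1)$, which gives $\mathbb E_\zeta C_l=\mathsf v_lt_l+o(1)$ for $l\ge3$. The same formula holds for $l=1$, by this trace estimate in the Gaussian model and trivially for the graph.

For $l=2$,
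$$\mathbb E_\zeta C_2=\frac1n\sum_{i<j}\big(\kappa_{ij}\zeta_{ij}+\mathsf v_2\zeta_{ij}^2\big)+o(1),$$
where the first term is absent in the Gaussian model. That term is $o(1)$, because the overall mean of $\hat x$ and the community means of $z$ are $\tilde O(n^{-1/2})$. The second term is $\mathsf v_2t_2+o(1)$ by (11).

Lemma 3 and (10) now give convergence of all conditional moments. Finally, $\mathbb E_\zeta(e^TWe)^2=\tilde O(1)$ for regular $h$, which gives the last claim. ∎

### F. Large Frequencies

We prove the bound on $L\setminus\mathcal M$ used in (10). In this subsection $x_i$ stands for $\hat x_i$. Note that $\mathcal K(h(\alpha))-|h(\alpha)|^2/2=\tilde O(\sqrt n)$.

In the Gaussian model the integrand decays like $(1+|h|)^Ce^{-(1-Cn^{-1/2})|h|^2/2}$. The set $L\setminus\mathcal M$ has Gaussian measure at most $e^{-cn^{0.9}}$, and the change of variance costs $e^{O(\sqrt n)}$. The bound follows.

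For the graph, a Bernoulli($\tilde p$) characteristic function has modulus at most $e^{-\tilde p(1-\tilde p)(1-\cos y)}$. The tilted probabilities are $q+\tilde O(n^{-1/2})$, and each monomial of $F$ involves boundedly many entries. So it suffices to show, for $\epsilon_n=\tilde O(n^{-1/2})$, that
$$(2\pi)^{-N/2}\int_{L\setminus\mathcal M}\exp\Big(-\frac{\eta^2|h|^2}4-(1-\epsilon_n)\sigma^2\sum_{i<j}\Big(1-\cos\frac{h_{ij}}\sigma\Big)\Big)dh\le e^{-cn^{4/5}}. \tag{13}$$

Put $\varrho=\eta^{-2}$. The region $|h|>\varrho$ is negligible because of the first term. The ball $|h|\le\varrho$ has volume at most $e^{Cn^{11/10}}$, so we may also discard the region where $\sum_{i<j}\|h_{ij}\|_\sigma^2>n^{6/5}$.

Fix a remaining $h=h(\varphi)$, with $|\varphi|\le\varrho$. There is a set $I$ of at least $n/2$ rows $i$ with $\sum_j\|h_{ij}\|_\sigma^2\le Cn^{1/5}$. Let $r=\lceil n^{3/20}\rceil$.

*Step 1: short relations among the $x_i$ also hold for the $\varphi_i$.* Let $k\in\mathbb Z^I$ satisfy $\sum|k_i|\le3r$ and $|\sum k_ix_i|\le3\varrho^{-2}$. Put $f=\sum k_i\varphi_i/\sqrt n$. Summing the rows of $h$ with weights $k_i$ gives
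$$\Big(\sum_j\|f\cdot x_j\|_\sigma^2\Big)^{1/2}\le Crn^{1/10}.$$
By (T3),
$$\Big|\sum_ik_i\varphi_i\Big|\le Cn^{1/4}. \tag{14}$$

*Step 2: short sums are dense.* Let $\mathcal C=[-\ell_0,\ell_0]^J$, with $\ell_0=C\log n$, contain all the $x_i$. We claim that every $y\in\mathcal C$ is within $\varrho^{-2}$ of some $\sum_{i\in I}k_i(y)x_i$ with integers $k_i(y)$ and $\sum|k_i(y)|\le r$.

Consider a random step that is $0$ with probability $1/2$, and otherwise is $\pm x_i$ with a uniform sign and a uniform $i\in I$. Its characteristic function $\chi$ lies in $[0,1]$. By (T3), $\chi(f)\le1-c\min(|f|^2,1)$ for $|f|\le e^{\sqrt n}$.

Let $\phi$ be a fixed smooth probability density with nonnegative Fourier transform, rescaled to be supported in the ball of radius $\varrho^{-2}$. The law of $r$ steps, convolved with $\phi$, has density
$$(2\pi)^{-J}\int\chi(f)^r\hat\phi(f)\cos(f\cdot y)\,df$$
at $y$. The integrand is nonnegative for $|f|\le1/(J\ell_0)$, and the part $|f|\le1/n$ contributes at least $cn^{-J}$. The part $|f|>1/(J\ell_0)$ has modulus at most
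$$C\varrho^{2J}\big(e^{-cr/\ell_0^2}+\varrho^2e^{-\sqrt n}\big)=o(n^{-J}).$$
So the density is positive, which proves the claim.

*Step 3: most rows are small.* Define the bounded map $\Upsilon(y)=\sum_ik_i(y)\varphi_i$ on $\mathcal C$. By (14), with $\epsilon=Cn^{1/4}$,
$$|\Upsilon(y+y')-\Upsilon(y)-\Upsilon(y')|\le\epsilon,\qquad|\Upsilon(x_i)-\varphi_i|\le\epsilon\quad(i\in I),$$
whenever the arguments lie in $\mathcal C$.

Let $\Omega$ be the linear map that agrees with $\Upsilon$ at the positive endpoint of each coordinate axis of $\mathcal C$. On such a half-axis, identified with $[0,\ell_0]$, the difference $\Upsilon_0=\Upsilon-\Omega$ satisfies $|2\Upsilon_0(y)-\Upsilon_0(2y\bmod\ell_0)|\le C\epsilon$. Taking suprema gives $|\Upsilon_0|\le C\epsilon$ there. Approximate additivity extends this bound to $\mathcal C$. Thus $\varphi_i=\Omega x_i+O(n^{1/4})$ on $I$.

Put $\Omega_s=(\Omega+\Omega^T)/\sqrt n$. For $i,j\in I$ we have $h_{ij}=(\Omega_sx_i)\cdot x_j+\tilde O(n^{-1/4})$. Since $\|\Omega\|\le Cr\varrho$, condition (T3) applies and gives $|\Omega_sx_i|=\tilde O(n^{-1/4})$ for all $i\in I$. By (T3) again, each unit eigenvector of $\Omega_s$ has scalar product at least $\delta_0$ in modulus with some $x_i$, $i\in I$. Hence $\|\Omega_s\|=\tilde O(n^{-1/4})$.

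Subtracting $\frac12(\Omega-\Omega^T)x_i$ from every $\varphi_i$ does not change $h$. So $h$ has a representative with $|\varphi_i|=\tilde O(n^{1/4})$ on $I$.

*Step 4: the remaining rows.* For this representative, let $V=\{i:|\varphi_i|>n^{3/10}\}$. Since $h\notin\mathcal M$, some row exceeds $n^{2/5}$. Otherwise the reduced representative would have rows $\tilde O(n^{2/5})$.

For $i\in V$ and $j\in I$ we have $h_{ij}=\varphi_i\cdot x_j/\sqrt n+\tilde O(n^{-1/4})$. By (T3),
$$\sum_{j\in I}\|h_{ij}\|_\sigma^2\ge c\min(|\varphi_i|^2,n).$$
Hence $|V|\le Cn^{3/5}$, and the pairs in $V\times I$ contribute a factor at most $\exp(-cn^{4/5}-c|V|n^{3/5})$ to the integrand in (13).

Restrict $\varphi$ and $\hat X$ to the rows outside $V$. Let $\varphi^\perp$ be the part of the restricted $\varphi$ orthogonal to the columns of the restricted $\hat X$. It does not depend on the representative. Outside $V$ we have $h_{ij}=\tilde O(n^{-1/5})$, and the restricted Gram matrix of $\hat X$ is $n(I+\tilde O(n^{-2/5}))$. Therefore
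$$\sigma^2\sum_{i<j,\ i,j\notin V}\Big(1-\cos\frac{h_{ij}}\sigma\Big)\ge\big(1-\tilde O(n^{-2/5})\big)\frac{|\varphi^\perp|^2}2-\tilde O(n^{3/5}),$$
where the last term accounts for the diagonal.

For fixed $V$, (9) bounds the integral over $h$ by a constant times an integral over $|\varphi|\le\varrho+1$. The variable $\varphi^\perp$ has dimension at most $N$ and contributes at most $(2\pi)^{N/2}e^{\tilde O(n^{3/5})}$. The other $(|V|+J)J$ coordinates contribute at most $e^{C(|V|+1)n^{1/10}}$. There are at most $n^k$ sets $V$ of size $k$, and summing over them proves (13). ∎

### G. Proof of Theorem 1

Fix one of the two models. Choose $\delta>0$ with $\lim\rho_J>\rho_*+5\delta$, and let
$$\mathcal E_0=\{\|D+W\|\le2+\delta,\ \lambda_{J+1}(B)\le\rho_J-2\delta\}.$$
When $\|W\|$ is bounded, $B=\Pi(\mathbf R+W)\Pi+O(n^{-1/2})$. Each of the top $J+1$ eigenvalues of the latter matrix is a difference of convex $O(n^{-1/2})$-Lipschitz functions of $\xi$. By (F2) and Lemma 4, $\mathbb P(\mathcal E_0^c)\le Ce^{-cn}$.

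Let $N_{\rm out}$ count the eigenvalues of $D+W$ outside $[-2-\delta,2+\delta]$. Apply (F2) to the Frobenius distance from $D+W$ to the ball $\{\|\cdot\|\le2+\delta/2\}$, whose median is zero. This gives
$$\mathbb P(N_{\rm out}\ge k)\le Ce^{-cnk}. \tag{15}$$

Define a measure on pairs $(\omega,H)$ by
$$\int F\,d\pi=2^{-J}\,\mathbb E\sum_{\omega\in\mathcal T:\,H\in\mathcal A_\omega}F(\omega,H).$$
On $\mathcal E_0$ only the dominant eigenvectors can appear in the sum. So $\pi$ is within $Cn^Je^{-cn}$ of the true law of $(\omega,H)$ restricted to $\mathcal T$. Absorb the factor $2^{-J}\prod_kd_0Z(\lambda_k)$, which is common to both models, into $\varpi$. Lemma 2 then reads
$$\pi=\Delta\,\nu,\qquad\nu(d\omega,dH)=p(\omega)\,\varpi(d\omega)\,\mathbb P(dH\mid\omega)\quad\text{on }\mathcal T .$$

*Step 1: sets that are small for $\pi$ are small for $\nu$.* Let $\mathcal E$ be the event that $|H_{ee}|\ge d_0/2$ and that every $\lambda_k$ is at distance at least $\eta^2$ from the spectrum of $B_\perp$. We claim that $\mathbb P(\mathcal E^c\mid\omega)=o(1)$ uniformly on $\mathcal T$.

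The condition on $H_{ee}$ follows from Proposition 1. For the other condition, consider the component of $\eta G$ along the projector onto $\{e,X\}^\perp$. This direction is orthogonal to $L$, so the component stays independent of all the other randomness after conditioning. It shifts the spectrum of $B_\perp$ by a Gaussian variable with standard deviation of order $\eta/n$. The condition therefore fails with probability at most $Cn^2\eta$.

Let $f_\lambda(y)$ be $\log(\lambda-y)$ times a smooth cutoff that equals 1 on $[-2-\delta,2+\delta]$ and vanishes outside $[-2-2\delta,2+2\delta]$. Put
$$\Xi=\sup_{\rho_J-\delta\le\lambda\le\rho_1+\delta}\big|\operatorname{Tr}f_\lambda(D+W)-\log Z(\lambda)\big|.$$
By (6), $\Xi$ is tight. By (F2), applied to $f_\lambda$ and $\partial_\lambda f_\lambda$, each of its exponential moments is therefore bounded.

The matrices $B(H)$ and $D+W$ differ by rank at most $K+1$. Interlacing shows that, on $\mathcal E$,
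$$\Delta^{-1}\le C\exp\big(J\Xi+Cn^{1/10}(N_{\rm out}+1)\mathbb 1_{\mathcal E_0^c}\big).$$
With (15) and Hölder's inequality, this gives $\int_{\mathcal E}\Delta^{-2}d\pi\le C$. By Cauchy–Schwarz, $\nu(\mathcal F\cap\mathcal E)\le C\pi(\mathcal F)^{1/2}$ for every event $\mathcal F$. Since $\mathcal E^c$ carries a vanishing fraction of the mass of $\nu$, that mass is bounded and
$$\nu(\mathcal F)\le C\pi(\mathcal F)^{1/2}+o(1). \tag{16}$$

*Step 2: averaging the determinant.* By Lemma 4 and (16), $\Delta-c_*\Delta_\ell\to0$ in $\nu$-measure. Truncating $\Delta$ at a level $y$ changes $\pi$ by at most $\pi(\Delta>y)$, which is small for large $y$ by tightness.

Proposition 1 gives the limit of $\mathbb E[\min(c_*\Delta_\ell,y)\mid\omega]$, uniformly on $\mathcal T$. As $\ell\to\infty$ and then $y\to\infty$, this limit tends to
$$c_*\exp\Big(-\frac12\sum_{l\ge1}\mathsf v_l(t_l^2+t_{2l})\Big), \tag{17}$$
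with the $t_l$ at their limits. So the $\omega$-marginal of $\pi$ is within $o(1)$ in total variation of (17) times $p(\omega)\varpi(d\omega)$.

*Step 3: comparison.* The ratio of the constants (17) for the two models cancels the sum over $l$ in (7). Hence, for fixed $y$, on $\{\omega\in\mathcal T,\ |T|\le y\}$ we have
$$\pi(d\omega)=e^{T-s^2/2}\,\pi'(d\omega)+o(1)$$
in total variation. By Lemma 1, the mass of the right side tends to 1 as $n\to\infty$ and then $y\to\infty$. These sets therefore carry almost all the mass for the graph as well.

Integrating out $\tau$ gives the likelihood ratio. Its limit in law is positive with mean 1, so contiguity follows from Le Cam's first lemma [21]. The distance converges to $\frac12\mathbb E|e^{\mathcal N(0,s^2)-s^2/2}-1|=2\Phi(s/2)-1$. ∎

### H. Proofs of Corollary 1 and Theorem 2

We first compute the fluctuations of the variances in (4). Formula (2) makes sense for any $K$, with $\theta=\theta_1$ and $u=u_1$.

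*Lemma 5:* Assume (1) with $J=1$. In the Gaussian model, jointly in $a$,
$$\sqrt n(\theta^2\Sigma_a-1)-b_a\Rightarrow\chi_0+\chi_a-\sum_{a'}c_{a'}\chi_{a'},$$
where $\chi_0\sim\mathcal N\big(0,2\frac{\theta^2+1}{\theta^2-1}\big)$ and $\chi_a\sim\mathcal N(0,2/c_a)$ are independent, with parameters at their limits.

*Proof:* Put $m=1/\theta$. First consider $\Pi\mathbf R\Pi+G_0$, and let $\mathsf M(\lambda)=u^T\mathcal G(\lambda)u/n$. The vector $u$ is uniformly distributed in the eigenbasis of $G_0$. So $\sqrt n(\mathsf M(\lambda)-m(\lambda))$ converges locally uniformly to a Gaussian process, whose covariance is twice the semicircle covariance of the functions $(\lambda-\cdot)^{-1}$. This process is $\mathsf Y(m(\lambda))$, where $\mathsf Y(z)=\sqrt2\sum_{j\ge0}z^{j+2}N_j$ with $N_j$ i.i.d. standard normal.

The overlaps of the top eigenvector with the other $u_l$ are $O_P(n^{-1/2})$. Its squared overlap $o^2$ with $u/\sqrt n$ therefore satisfies
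$$\theta\mathsf M(\lambda_1)=1+O_P(1/n),\qquad o^2=-1/(\theta^2\mathsf M'(\lambda_1))+O_P(1/n).$$
Linearizing gives $\sqrt n(o^2-\beta^2)\Rightarrow2\mathsf Y(m)/m-(1-m^2)\mathsf Y'(m)$. This limit has variance
$$2m^2\sum_{j\ge0}m^{2j}\big(2m^2-(1-m^2)j\big)^2=2m^4\,\frac{1+m^2}{1-m^2}.$$
The non-flat part of the eigenvector has squared norm $1-o^2+O_P(1/n)$ and an independent uniform direction. This proves the claim for $\Pi\mathbf R\Pi+G_0$, with $b_a$ replaced by $0$.

Now let $W_\varepsilon$ have entries $s_{a(i)a(j)}^{1/2}G'_{ij}$, where $s_{ab}=1+\varepsilon\kappa R_{ab}$, and put
$$B_\varepsilon=B\Big(\frac q{\sigma\varepsilon}ee^T+\mathbf R+W_\varepsilon\Big).$$
On $\{\|G'\|\le3\}$, this is a bounded analytic function of $\varepsilon$ in a fixed disc, and $B_0=\Pi\mathbf R\Pi+G_0$. Up to a multiple of the identity, $B(H')=B_{n^{-1/2}}+O_P(1/n)$.

The top eigenvalue is isolated, so the variances $\Sigma_a(\varepsilon)$ have bounded second derivatives with high probability. Suppose they converge, for each small fixed $\varepsilon$, to a smooth deterministic function. Finite differences then show that $\Sigma_a'(0)$ converges to its derivative at $0$. It remains to find this function and check that its derivative is $m^2b_a$.

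Let $x$ be the top eigenvector, of norm $\sqrt n$, and $w=x-\tau\mathbf 1$. Write the community means of $w$ as $\bar w_a=\mu_a+\varepsilon y$. Then
$$(\lambda-W_\varepsilon)w=\mathbf Rw+(q/\sigma+\varepsilon\lambda)y\mathbf 1$$
is flat. Apply (F1), and its derivatives in the $\lambda_a$. Every limit point satisfies $\langle\mu\rangle=0$, $\langle\mu^2+\Sigma\rangle=1$ and
$$m_a^{-1}=\lambda-\sum_bc_bs_{ab}m_b,\qquad\frac{\bar w_a}{m_a}=\sum_bc_bR_{ab}\bar w_b+\Big(\frac q\sigma+\varepsilon\lambda\Big)y,$$
$$\Sigma_a=m_a^2\sum_bc_bs_{ab}(\bar w_b^2+\Sigma_b).$$
At $\varepsilon=0$ the solution is $m_a=m$, $\mu=\beta u$, $\Sigma_a=m^2$ and $y=-(\sigma/q)\langle r\mu\rangle$. Since $\theta$ is simple, the implicit function theorem gives a unique smooth solution nearby.

Differentiate at $\varepsilon=0$. The first equation gives $(m_a^{-1})'=\nu_0-m\kappa r_a$ for some constant $\nu_0$. The second equation, paired with $u$, gives $\nu_0=m\kappa\langle ru^2\rangle-(\sigma/q)\langle ru\rangle^2$. The third gives
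$$\theta^2\Sigma_a'=2m(m\kappa r_a-\nu_0)+\kappa\sum_bc_bR_{ab}\big(\beta^2u(b)^2+m^2\big),$$
which is (2). ∎

*Proof of Corollary 1:* With the signs fixed, smoothing changes $X$ by $O_P(\sqrt n\,\eta)=o_P(e^{-n^{1/10}})$. We may therefore work under $P_n$.

(i) By (F3), $(\hat\gamma_i)_{i\in S}$ is asymptotically i.i.d. standard Gaussian in total variation. The centering in community $a$ only multiplies one direction by $(1-|S\cap V_a|/|V_a|)^{1/2}\to1$. For independent Gaussian rows, replacing $(\mu_a,\Sigma_a)$ by $(\mu_a^0,\Theta^{-2})$ costs relative entropy $O_P(|S|/n)$. So under $P'_n$ the rows in $S$ are within $o(1)$ in total variation of independent $\mathcal N(\mu^0_{a(i)},\Theta^{-2})$ vectors.

Let $\tilde T$ be computed like $T$, using $\mu^0$ and the vectors $(\gamma_i)_{i\notin S}$, centered and whitened among themselves in each community. As in Lemma 1, $\tilde T-T=o_P(1)$. Whitened Gaussian residuals are independent of their sample mean and covariance, so $\tilde T$ is independent of $(x_i)_{i\in S}$.

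By Theorem 1, truncations of $e^{\tilde T-s^2/2}$ approximate $dP_n/dP_n'$ in $L^1$. Hence the rows in $S$ have asymptotically the same law under $P_n$ and $P'_n$, in total variation. A maximal coupling proves (i).

(ii) Take $J=1$, and pass to a subsequence along which $|S\cap V_a|/n\to f_a$ with $f=\sum_af_a>0$. Consider
$$n^{-1/2}\sum_{i\in S}\big(\theta^2(x_i-\beta u(i))^2-1\big).$$
By (4), under $P'_n$ this equals
$$\sum_af_a\sqrt n(\theta^2\Sigma_a-1)+n^{-1/2}\sum_{i\in S}(\hat\gamma_i^2-1)+o_P(1).$$
The second term has limiting variance $2\sum_af_a(1-f_a/c_a)$. With Lemma 5, the total is asymptotically normal with variance $2f+4f^2/(\theta^2-1)$, and asymptotically independent of $T$. By Theorem 1 it has the same limit under $P_n$. A coupling with error $o_P(n^{-1/2})$ would give variance $2f$, a contradiction. ∎

*Proof of Theorem 2:* Work first under $P'_n$, and put $\mathsf B_a=\sqrt n(\theta^2\Sigma_a-1)$. Since $K=2$, the constraints on $X$ give $\mu_a=u(a)\sqrt{1-\langle\Sigma\rangle}$. By (4), for $i\in V_a$ the event $x_i\le t$ is the event
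$$\hat\gamma_i\le y_a-\frac1{2\sqrt n}\Big(y_a\mathsf B_a-\frac{u(a)\langle\mathsf B\rangle}{\theta\beta}\Big)+o_P(n^{-1/2}).$$
The empirical process with estimated mean and variance [22] satisfies, uniformly for $y$ in compact sets,
$$\sum_{i\in V_a}\mathbb 1_{\hat\gamma_i\le y}=\sum_{i\in V_a}\Big[\mathbb 1_{\gamma_i\le y}+\Phi'(y)\Big(\gamma_i+\frac y2(\gamma_i^2-1)\Big)\Big]+o_P(\sqrt n),$$
and it is asymptotically equicontinuous. The summands have variance $\Phi(y)(1-\Phi(y))-\Phi'(y)^2(1+y^2/2)$. Their covariance with $\gamma_i^3-3\gamma_i$ is $-(y^2-1)\Phi'(y)$. They are independent of the $\mathsf B_a$.

With Lemma 5, this shows that $(N_{\rm err}-np_e)/\sqrt n$ and $T$ are asymptotically jointly normal. The first has variance $\mathfrak v$, and its mean is given by the first two terms of $\mathfrak m$. Its covariance with $T$ is the third term of $\mathfrak m$. Le Cam's third lemma [21] adds this covariance to the mean under $P_n$.

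Finally, with probability tending to one no $x_i$ is within $e^{-n^{1/10}}$ of $t$. This holds under $P_n'$ by (4), and under $P_n$ by contiguity. Removing the smoothing therefore changes no label. ∎

## V. CONCLUSIONS

For a dense SBM above the spectral threshold, and at resolution $\exp(-n^{1/10})$, the dominant modularity eigenvectors differ from those of a Gaussian matrix through a single cubic statistic. For distinct signal eigenvalues, independence of the entries at this resolution extends exactly to sets of size $o(n)$. At linear size the remaining dependence is visible in the variance of the classification error.

We have not optimized the exponent $1/10$. Our proofs do not cover sparse graphs, degree-corrected models, kernel matrices, or eigenvectors whose signal eigenvalues approach the threshold.

## REFERENCES

[1] M. E. J. Newman, "Modularity and community structure in networks," *Proc. Natl. Acad. Sci.*, vol. 103, 2006.

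[2] M. Capitaine, C. Donati-Martin, and D. Féral, "The largest eigenvalues of finite rank deformation of large Wigner matrices: convergence and nonuniversality of the fluctuations," *Ann. Probab.*, vol. 37, 2009.

[3] A. Knowles and J. Yin, "The outliers of a deformed Wigner matrix," *Ann. Probab.*, vol. 42, 2014.

[4] A. Athreya, V. Lyzinski, D. J. Marchette, C. E. Priebe, D. L. Sussman, and M. Tang, "A central limit theorem for scaled eigenvectors of random dot product graphs," arXiv:1305.7388, 2013.

[5] A. Kadavankandy and R. Couillet, "Asymptotic Gaussian fluctuations of spectral clustering eigenvectors," in *Proc. IEEE CAMSAP*, 2019.

[6] H. Lebeau, F. Chatelain, and R. Couillet, "Asymptotic Gaussian fluctuations of eigenvectors in spectral clustering," arXiv:2402.12302, 2024.

[7] S. Chen and D. Kunisky, "Universal entrywise eigenvector fluctuations in delocalized spiked matrix models and asymptotics of rounded spectral algorithms," arXiv:2512.11785, 2025.

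[8] L. Benigni and P. Lopatto, "Quantitative eigenvector universality for generalized Wigner matrices," arXiv:2606.06419, 2026.

[9] T. Jiang and Y. Ma, "Distances between random orthogonal matrices and independent normals," *Trans. Amer. Math. Soc.*, vol. 372, 2019.

[10] B. D. McKay and N. C. Wormald, "Asymptotic enumeration by degree sequence of graphs of high degree," *European J. Combin.*, vol. 11, 1990.

[11] A. Barvinok and J. A. Hartigan, "The number of graphs and a random graph with a given degree sequence," *Random Structures Algorithms*, vol. 42, 2013.

[12] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, vol. 218, 2008.

[13] D. H. Hyers, "On the stability of the linear functional equation," *Proc. Natl. Acad. Sci.*, vol. 27, 1941.

[14] C. Bordenave, D. Chafaï, and D. García-Zelada, "Convergence of the spectral radius of a random matrix through its characteristic polynomial," *Probab. Theory Related Fields*, vol. 182, 2022.

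[15] F. Koehler and P. K. Leung, "Wigner matrices and the α-determinant," arXiv:2611.30883, 2026.

[16] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, and J. Yin, "Isotropic local laws for sample covariance and generalized Wigner matrices," *Electron. J. Probab.*, vol. 19, 2014.

[17] L. Erdős, T. Krüger, and D. Schröder, "Random matrices with slow correlation decay," *Forum Math. Sigma*, vol. 7, 2019.

[18] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[19] A. Guionnet and O. Zeitouni, "Concentration of the spectral measure for large matrices," *Electron. Commun. Probab.*, vol. 5, 2000.

[20] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Comm. Math. Phys.*, vol. 25, 1972.

[21] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998, ch. 6.

[22] J. Durbin, "Weak convergence of the sample distribution function when parameters are estimated," *Ann. Statist.*, vol. 1, 1973.
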